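# A Square-Root Barrier for One-Pass Top-K Search with Persistent Comparison Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ items arrive in random order, and that two items can be compared only while both are held in a buffer of size $s$. Each pair has a single outcome, which is wrong independently with a fixed probability $0<q<1/2$. We prove that a one-pass algorithm listing $\ell$ items recovers, in expectation, at most a $(\log N)^{O(s)}\sqrt{\ell/N}$ fraction of the top $k$. This holds even with unlimited computation and a record of all past outcomes. In particular, when $s=o(\log N/\log\log N)$, the rank of a single returned item is at least $N^{1/2-o(1)}$ with high probability. A buffer of size two already gives rank $O(\sqrt{N\log N})$ with constant probability, and a buffer of size $O(\log N)$ gives rank $O(\log N)$ with high probability. The buffer size needed to improve on the exponent $1/2$ is thus determined up to a factor $O(\log\log N)$.

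## 1 Introduction

Consider searching for the best of $N$ items with comparisons that are sometimes wrong and cannot be repeated. Eriksson [1] gave a method that finds the top $O(\log N)$ items in this setting. It sets aside $O(\log N)$ *voting items*, compares everything with them, discards a constant fraction of the collection, and repeats. Only the voters and the item being judged need to be at hand at any moment. This matters when items are costly to keep available, as with candidates at an audition or perishable samples.

Two improvements suggest themselves: examine each item only once, and keep fewer voters. We show that the first is possible when the items arrive in random order. Our main result is that the second is then impossible, apart from a factor $O(\log\log N)$. The lower bound covers all one-pass algorithms, whether or not they use voting.

The loss below this threshold is polynomial. For fixed $0<q<1/2$ and success probability bounded away from zero, our results give the following.

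| Buffer size | Best rank of one returned item | Shortest list containing the top item |
|---|---|---|
| $2\le s=o(\log N/\log\log N)$ | $N^{1/2\pm o(1)}$ | $N^{1-o(1)}$ |
| $s\ge C\log N$ | $O(\log N)$ | $O(\log N)$ |

The lower bound does not come from a shortage of comparisons, since a stored item can be compared with the whole stream. Two good items can be told apart only through their single direct comparison and through items ranked between them. Those items are rare, and they must themselves be recognized from noisy comparisons. We show that a small buffer limits how far this process can be iterated.

### 1.1 Related Work

Without a storage limit, persistent errors permit sorting with maximum rank error $O(\log N)$, as shown by Braverman and Mossel [2]. Geissmann, Leucci, Liu and Penna [3] do this in $O(N\log N)$ time for $q<1/4$, and prove that logarithmic error is necessary for high-probability sorting. Addanki, Galhotra and Saha [4] give a simple voting algorithm for approximate maximum finding. These works do not address buffer size.

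Selection with limited storage goes back to Munro and Paterson [5]. The closest work to ours is by Assadi and Wang [6], whose storage model we use. They allow a comparison to be repeated with fresh noise, and they find the exact best item while storing only one item besides the current arrival. Our theorem shows that this fails by a polynomial margin when errors persist. We know of no earlier buffer lower bound for persistent errors.

Our two-slot algorithm adapts the idea of keeping an arm until it performs badly, from infinitely many-armed bandits [7]. Our logarithmic-buffer algorithm adapts the validation counts and majority votes of [1]. Proposition 1 is in the spirit of the van Trees inequality [8].

### 1.2 Paper Organization

Section 2 defines the model. Section 3 presents the lower bound, and Section 4 gives the two algorithms. Section 5 states what remains open. The longer proofs are in the Appendix.

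## 2 One-Pass Top-K Search and Notation

The items $[N]=\{1,\dots,N\}$, with $N\ge3$, are numbered in order of arrival. Item $i$ has rank $\pi_i$, where $\pi$ is a uniformly random permutation and rank 1 is best. Logarithms are natural unless marked otherwise.

**Definition 1.** The **top-$k$ items** are $\mathrm{Top}_k=\{i:\pi_i\le k\}$.

**Definition 2.** Each pair has one **outcome** $c_{ij}=-c_{ji}\in\{-1,1\}$. Given $\pi$, the outcomes of different pairs are independent, and $c_{ij}=\operatorname{sgn}(\pi_j-\pi_i)$ with probability $1-q$. We set $c_{ii}=0$.

The error probability $q\in(0,1/2)$ is fixed and known, and constants may depend on it. We write
$$\lambda=1-2q,\qquad \rho=\frac{1+\lambda}{1-\lambda}.$$

**Definition 3.** A **buffer-$s$ algorithm** proceeds as follows. At time $t$, item $t$ enters the buffer. The algorithm may query any pairs in the buffer. It then discards items of its choice, leaving at most $s-1$. A discarded item can never be compared again. After time $N$, the algorithm outputs a list $Y\subseteq[N]$.

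The algorithm may be randomized, may remember every outcome, and may list items that it has discarded.

## 3 Top-K Search Using a Small Buffer

**Theorem 3.1.** *For every $q\in(0,1/2)$ there is a constant $C$ with the following property. Let $s\ge2$ and $1\le k,\ell\le N$. Every buffer-$s$ algorithm that outputs at most $\ell$ items satisfies*
$$\mathbb E\,|Y\cap \mathrm{Top}_k|\le(\log N)^{Cs}\,k\sqrt{\ell/N}.$$

**Corollary 3.2.** *Fix $0<\epsilon<1/2$ and $\delta>0$. Suppose a buffer-$s$ algorithm does one of the following:*

1. *It returns one item, whose rank is at most $N^{1/2-\epsilon}$ with probability at least $\delta$.*
2. *It returns at most $N^{1-2\epsilon}$ items, which include the top item with probability at least $\delta$.*

*Then $s\ge(\epsilon/C-o(1))\log N/\log\log N$.*

*Proof.* In both cases Theorem 3.1 gives $\delta\le(\log N)^{Cs}N^{-\epsilon}$. □

To prove the theorem, we fix the algorithm's coins. We also assume that each arrival is compared with every item in the buffer, since extra answers can be ignored. We generate the ranking from independent exponential *scores* $U_1,\dots,U_N$ of mean one, with smaller scores ranked higher. The main estimate says that few scores can be located accurately near any given point.

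**Theorem 3.3.** *Let $f_y$ be the posterior density of $U_y$ given all observed outcomes, in the version defined by (1) in the Appendix. There is a constant $C'=C'(q)$ such that, with $K=(s\log N)^{C's}$, for every $v\ge0$,*
$$\mathbb E\sum_{y=1}^N f_y(v)^2\le K^2N.$$

The proof is in Section 6.1. It is an induction in which we reveal some scores, so that the unrevealed items occupy one slot fewer. Proposition 1 bounds the density of an item by a signed sum of the densities of the items it met. Proposition 2 gives square-root cancellation in such sums, and Proposition 3 removes a slot.

Revealing the score of an item that $y$ has met can cost a factor $\rho$ in the density of $y$. Paying for $\Theta(s)$ such items at every step would give a factor $\rho^{\Theta(s^2)}$. A dyadic schedule reduces the total number of payments to $O(s\log s)$.

*Proof of Theorem 3.1.* By Cauchy–Schwarz and Theorem 3.3,
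$$\mathbb E\,|\{y\in Y:U_y\le a\}|=\int_0^a\mathbb E\sum_{y\in Y}f_y(v)\,dv\le aK\sqrt{\ell N}.$$
Let $k\le N/2$. The $k$-th smallest score has mean $\sum_{i=0}^{k-1}1/(N-i)\le2k/N$, so it is at most $a=4k/N$ with probability at least $1/2$. It is independent of $(\pi,Y)$. Hence
$$\mathbb E\,|Y\cap\mathrm{Top}_k|\le8Kk\sqrt{\ell/N}.$$
For $k>N/2$, the same bound follows from $|Y|\le\ell$.

If $s\le\log N$, then $8K\le(\log N)^{Cs}$ for a suitable $C$. If $s>\log N$ and $C$ is large, then $(\log N)^{Cs}\ge\sqrt N$ and the theorem is trivial. □

## 4 Top-K Search Using Two Slots or Logarithmically Many

### 4.1 Two Slots

The dependence on $k$, $\ell$ and $N$ in Theorem 3.1 is attained, up to logarithmic factors, by testing one candidate at a time.

---

**Algorithm 1 - HoldAndTest($\ell,q$)**

**Given:** A stream of $N$ items, a list size $\ell$, and the error probability $q$.

**Method:** Set $h=\lceil N/(2\ell)\rceil$. While the next item has index at most $N/2$:

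1. Store it as the candidate.
2. Compare it with successive arrivals, discarding each arrival afterwards.
3. Reject the candidate as soon as it has more than $qt+3\sqrt{t\log N}$ losses in its first $t$ comparisons. Accept it if it survives $h$ comparisons. In either case, discard it.

**Output:** The names of the accepted candidates.

---

**Theorem 4.1.** *Fix $q\in(0,1/2)$ and let $N$ be large enough. Let $1\le\ell\le N$ and $1\le k\le\min\{N,\frac12\sqrt{\ell N\log N}\}$. HoldAndTest uses a buffer of size two, outputs at most $\ell$ items, and satisfies*
$$\mathbb E\,|Y\cap\mathrm{Top}_k|\ge c\,k\sqrt{\frac{\ell}{N\log N}}$$
*for a constant $c=c(q)>0$.*

The proof is in Section 6.2. Taking $\ell=1$ gives an item of rank $O(\sqrt{N\log N})$ with constant probability.

### 4.2 Voting in One Pass

With a logarithmic buffer, we keep the best items seen so far and periodically elect new voters from among them.

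---

**Algorithm 2 - StreamVote($k,q$)**

**Given:** A stream of $N$ items, an integer $k\le N/2$, and the error probability $q$.

**Method:** Choose checkpoints $n_0<\dots<n_J=N$ with $n_{j-1}=\lceil n_j/4\rceil$ and $2k\le n_0\le8k$. Store the first $n_0$ items. At each checkpoint, let $S$ be the contents of the buffer and do the following.

1. For $x\in S$, compute $\hat r_x=\frac{|S|+1}{2}-\frac1{2\lambda}\sum_{y\in S}c_{xy}$.
2. Elect the voters $V=\{x\in S:k<\hat r_x\le2k\}$. Say that an item $x$ *passes* if $\sum_{y\in V}c_{xy}>0$.
3. Until the next checkpoint, keep $V$. Keep any other item, stored or arriving, exactly when it passes. Abort if this requires keeping more than $14k$ items.

**Output:** The members of $S$ that pass at the last checkpoint.

---

**Theorem 4.2.** *For every $q\in(0,1/2)$ there is a constant $C$ such that the following holds whenever $C\log N\le k\le N/2$. StreamVote uses a buffer of size $14k+1$ and at most $14kN$ comparisons. With probability at least $1-1/N$,*
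$$\mathrm{Top}_k\subseteq Y\subseteq\mathrm{Top}_{2k}.$$

The proof is in Section 6.3.

## 5 Conclusions

For one pass in random order with a fixed error probability, a logarithmic number of voting items is sufficient and nearly necessary. With $o(\log N/\log\log N)$ stored items, no algorithm improves on the exponent obtained with two.

A factor $\log\log N$ separates our bounds on the buffer size. We conjecture that $(\log N)^{Cs}$ in Theorem 3.1 can be replaced by $e^{O(s)}$, which would close the gap. Our lower bound does not cover algorithms that make several passes, such as the original method of [1]. The trade-off between passes and buffer size is open.

## 6 Appendix

### 6.1 Proof of Theorem 3.3

#### Posterior densities

The *lifespan* of item $i$ is the interval of times at which it is *present* in the buffer. It starts at time $i$, and at most $s$ lifespans contain any given time. Two distinct items are *neighbors* if their lifespans meet. Put $\sigma_{ij}=c_{ij}$ for neighbors and $\sigma_{ij}=0$ otherwise.

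We add a dummy index $0$. Its score $U_0$ is the constant $v$ of the theorem, and $\sigma_{01},\dots,\sigma_{0N}$ are fair signs independent of everything else. It has no lifespan and no neighbors, and the algorithm ignores it.

The *transcript* at time $b$ is $T_b=(\sigma_{xy})_{0\le x<y\le b}$. It determines which items are present at time $b+1$.

For $Z\subseteq[b]$, let $\mathbb E_{Z,b}$ denote conditional expectation given $T_b$ and all scores outside $Z$. Queries are determined by earlier answers. The conditional density of the scores in $Z$ is therefore proportional to
$$\prod_{i\in Z}e^{-u_i}\prod_{1\le i<j\le b}\bigl(1+\lambda\sigma_{ij}\operatorname{sgn}(u_j-u_i)\bigr),\tag{1}$$
where $u_i=U_i$ for $i\notin Z$ and $\operatorname{sgn}0=0$.

For $y\in Z$, define $f_y^{Z,b}(u)$ by normalizing (1), setting $u_y=u$, and integrating over the other variables. This defines the density at every point, including ties. In Theorem 3.3, $f_y=f_y^{[N],N}$.

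Fubini's theorem gives two identities. First, for $y\in Z'\subseteq Z$ and $x\notin Z$,
$$f_y^{Z,b}(U_x)=\mathbb E_{Z,b}\,f_y^{Z',b}(U_x).\tag{2}$$
Second, let $\mathbb E^{y\to x}$ refer to running the algorithm with $U_y$ replaced by $U_x$, where a tied pair gives a fair sign. For $y\in Z$, $x\notin Z$, and any bounded function $G$ of $T_b$ and the scores outside $Z$,
$$\mathbb E\bigl[G\,f_y^{Z,b}(U_x)\bigr]=\mathbb E^{y\to x}\bigl[G\,e^{-U_x}\bigr].\tag{3}$$
Both identities hold for each transcript separately, so the sets may depend on $T_b$. The same is true of the next proposition.

For $Q\subseteq[N]$, define the weight
$$A_Q(u)=\rho^{|\{i\in Q:\,U_i\ge u\}|}.$$

**Proposition 1.** *Let $y\in Z\subseteq[b]$. Let $Q\subseteq[N]\setminus Z$ contain every neighbor of $y$ in $[b]\setminus Z$. Then, almost surely, for all $a\ge0$,*
$$\frac{f_y^{Z,b}(a)}{A_Q(a)}\le1+2\,\mathbb E_{Z,b}\frac{\bigl|\sum_{z\in Z\setminus\{y\}}\sigma_{yz}f_z^{Z\setminus\{y\},b}(U_y)\bigr|}{A_Q(U_y)}.$$

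*Proof.* Write $f_y^{Z,b}(u)=e^{-u}\theta(u)g(u)$, where $\theta$ is the product of the factors in (1) that join $y$ to items outside $Z$. The function $g$ is positive, bounded and Lipschitz. The factor joining $y$ to $z\in Z$ jumps by $-2\lambda\sigma_{yz}$ as $u$ passes $u_z$, and it equals 1 at the tie. Hence, for almost every $u$,
$$\frac{g'(u)}{g(u)}=-2\lambda\sum_{z\in Z\setminus\{y\}}\sigma_{yz}\,f_z^{Z\setminus\{y\},b}(u)\Big|_{U_y=u}.$$

Each factor of $\theta$ varies by a ratio of at most $\rho$, and $A_Q$ drops by a factor $\rho$ just after the corresponding score. So $\theta(a)/A_Q(a)\le\theta(u)/A_Q(u)$ for almost every $u>a$. Also,
$$e^{-a}g(a)\le\int_a^\infty\Bigl(1+\frac{|g'(u)|}{g(u)}\Bigr)e^{-u}g(u)\,du.$$
Multiplying by $\theta(a)/A_Q(a)$ gives
$$\frac{f_y^{Z,b}(a)}{A_Q(a)}\le\int_0^\infty\Bigl(1+\frac{|g'(u)|}{g(u)}\Bigr)\frac{f_y^{Z,b}(u)}{A_Q(u)}\,du.$$
The result follows because $A_Q\ge1$ and $\lambda\le1$. □

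#### The induction hypothesis

A *configuration* is a tuple $\mathcal C=(x,D,Z,Q,b)$ with
$$0\le b\le N,\qquad Z\subseteq[b],\qquad Q\subseteq[N]\setminus Z,\qquad x\in\{0,\dots,N\}\setminus Z,$$
where $D$ is the intersection of $Z$ with an interval. We require that either $x<y$ for all $y\in D$, or $|D|=1$ and $x\le b$. Its *value* is
$$\Sigma(\mathcal C)=\frac1{A_Q(U_x)}\sum_{y\in D}\sigma_{xy}f_y^{Z,b}(U_x).$$
Here $Z$ holds the unrevealed items, and $Q$ holds the revealed items that have been paid for.

Within a configuration, lifespans are cut off at time $b$ and neighbors are taken in $[b]$. We use three further terms.

- The *height* of $y\in Z$ is the largest number of members of $Z$ present at one time during its lifespan.
- The *exposure* of $y\in Z$ is its number of neighbors outside $Z\cup Q$.
- A *$j$-path* is a sequence of members of $Z$, all of height at least $j$, that starts in $D$ and in which consecutive items are neighbors.

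A *dyadic block* is a set $\{a2^i,\dots,(a+1)2^i-1\}$ with integers $a,i\ge0$. For $r>j\ge0$, consider the smallest block containing both $r$ and $j$. Let $\beta(r,j)$ be its size and $\gamma(r,j)$ its largest element. Note that $\beta(r,j)\le2r$.

For $0\le w<r\le s+1$, a configuration is *$(r,w)$-admissible* if the following hold.

- **(A1)** $Z$ is an interval with at most $5s(s-w)$ items removed, and $|Q|\le24s(s-w)$.
- **(A2)** Every height is at most $w$.
- **(A3)** For $1\le j\le w$, every item on a $j$-path of at most $w$ items has exposure at most $3(\gamma(r,j)-w)$.

An admissible configuration is *local* if there is a set $B\subseteq Z$ with these properties:

- $|B|\le2s+2$, and every member of $B$ has height $w$.
- Every member of $Z$ has at most three neighbors in $B$.
- At most $w-1$ members of $Z\setminus B$ are present at any time.

Admissibility and locality are determined by $T_b$.

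Let $M(r,w)$ be the maximum of $|\Sigma(\mathcal C)|/\sqrt{|Z|}$ over $(r,w)$-admissible configurations with $D\ne\emptyset$. Let $M'(r,w)$ be the same maximum over local ones. An empty maximum is zero. Set
$$p=31s^2\log(N+1),\qquad m(r,w)=\|M(r,w)\|_p,\qquad m'(r,w)=\|M'(r,w)\|_p.$$
Every height is at least one, so $m(r,0)=0$.

At most $(N+1)^{29s^2+6}\le e^p$ configurations satisfy (A1). For random variables indexed by them,
$$\bigl\|\max_{\mathcal C}|X_{\mathcal C}|\bigr\|_p\le e\max_{\mathcal C}\|X_{\mathcal C}\|_p.\tag{4}$$

#### Cancellation

Given an $(r,w)$-admissible configuration with $w\ge1$, we divide $[b]$ into *phases* $(t_{i-1},t_i]$. Put $t_i=0$ for $i\le0$, and put $t_i=b$ once $t_{i-1}=b$. Otherwise consider the members of $Z$ present at time $t_{i-1}+1$. If there are none, put $t_i=t_{i-1}+1$. If there are some, choose one whose lifespan ends last, call it the *leader* $z_i$, and let $t_i$ be the end of its lifespan. Define
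$$D_i=D\cap(t_{i-1},t_i],\qquad Z_i=Z\cap(t_{i-s-1},t_{i+s}],\qquad\mathcal C_i=(x,D_i,Z_i,Q,b).$$

**Lemma 1.** *The lifespan of a member of $Z$ arriving in phase $i$ ends by time $t_{i+1}$. Each $\mathcal C_i$ is $(r,w)$-admissible and local.*

*Proof.* If such an item stays beyond $t_i$, it is present when the next leader is chosen. This proves the first claim. It follows that neighbors in $Z$ arrive in equal or adjacent phases.

Conditions (A1) and (A2) pass to $\mathcal C_i$. A $j$-path of $\mathcal C_i$ is also a $j$-path of $\mathcal C$. If it has at most $w\le s$ items, they all arrive within $s-1$ phases of phase $i$. Their neighbors in $Z$ then lie in $Z_i$, so their exposures are unchanged. This proves (A3).

Let $B$ consist of the leaders that lie in $Z_i$ and have height $w$ in $\mathcal C_i$. The lifespan of $z_l$ lies within phases $l-1$ and $l$, so $|B|\le2s+2$. A member of $Z$ arriving in phase $l$ can meet only the leaders $z_l,z_{l+1},z_{l+2}$.

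Finally, suppose $w$ members of $Z_i$ are present at some time. By (A2), they are all the members of $Z$ present at that time. They therefore include the current leader, which belongs to $B$. □

We use Burkholder's inequality [9]: for martingale differences $d_i$ and $p\ge2$,
$$\Bigl\|\sum_i d_i\Bigr\|_p\le(p-1)\Bigl\|\Bigl(\sum_i d_i^2\Bigr)^{1/2}\Bigr\|_p.$$

**Proposition 2.** *For $1\le w<r\le s+1$,*
$$m(r,w)\le e\,p\,(2s+2)^{3/2}\,m'(r,w).$$

*Proof.* Fix a configuration $\mathcal C$ that satisfies (A1) and has $D\neq\emptyset$. Let $\mathcal A$ be the event that it is admissible. By (4), it suffices to show
$$\|\Sigma(\mathcal C)\mathbf 1_{\mathcal A}\|_p\le p\,(2s+2)^{3/2}\sqrt{|Z|}\;m'(r,w).\tag{5}$$
If $|D|=1$, then Lemma 1 and (2) give $|\Sigma(\mathcal C)|\le\sqrt{|Z|}\,\mathbb E_{Z,b}M'(r,w)$ on $\mathcal A$, and (5) follows. So assume that $x<y$ for all $y\in D$.

*Stopping.* For $t\le b$, let $\mathcal C^t=(x,D\cap[t],Z\cap[t],Q,t)$. The configuration $\mathcal C^0$ is admissible. If $\mathcal C^{t+1}$ is admissible then so is $\mathcal C^t$, since truncation creates no paths and increases no height or exposure. Moreover, $T_t$ determines whether $\mathcal C^{t+1}$ is admissible. Hence the largest $\tau\le b$ for which $\mathcal C^\tau$ is admissible is a stopping time, and $\mathcal A=\{\tau=b\}$.

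Form the phases of $\mathcal C^\tau$, and put $X_i=\Sigma((\mathcal C^\tau)_i)$ for $1\le i\le N$. By (2),
$$\Sigma(\mathcal C)=\mathbb E_{Z,b}\sum_iX_i\quad\text{on }\mathcal A.\tag{6}$$

*Martingale structure.* Let $\mathcal F_t$ be generated by $T_t$, by $U_1,\dots,U_t$, and by the scores outside $Z$. The phase ends $t_i$ are stopping times determined by the transcript.

The densities in $X_i$ involve only comparisons of members of $Z_i$ up to time $\tau$, and the scores of their neighbors. By Lemma 1, $X_i$ is $\mathcal F_{t_{i+s+1}}$-measurable.

We claim that $\mathbb E[X_i\mid\mathcal F_{t_{i-s-1}}]=0$. Let $G$ be bounded and $\mathcal F_{t_{i-s-1}}$-measurable. For $y\in D$, put $G_y=G\,\mathbf 1\{y\in D_i\}/A_Q(U_x)$. Once $\tau$ and $T_\tau$ are fixed, $G_y\sigma_{xy}$ depends only on scores outside $Z_i$. Summing (3) over the values of $(\tau,T_\tau)$ gives
$$\mathbb E[GX_i]=\sum_{y\in D}\mathbb E^{y\to x}\bigl[G_y\,e^{-U_x}\,\sigma_{xy}\bigr].$$
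The factor $G_ye^{-U_x}$ is $\mathcal F_{y-1}$-measurable. In the modified experiment, conditionally on $\mathcal F_{y-1}$, the variable $\sigma_{xy}$ is either zero or a fair sign. This includes the case $x=0$. Each term therefore vanishes, which proves the claim.

*Summation.* The $X_i$ with $i$ in a fixed residue class modulo $2s+2$ are thus martingale differences. Each item lies in at most $2s+1$ of the sets $Z_i$, so Lemma 1 gives
$$\sum_iX_i^2\le(2s+1)\,|Z|\,M'(r,w)^2.$$
Apply Burkholder's inequality to each residue class and add. Together with (6), this proves (5). □

#### Removing one slot

**Proposition 3.** *For $1\le w<r\le s+1$,*
$$m'(r,w)\le e\Bigl[m(r,w-1)+(2s+2)^2\rho^{8\beta(r,w)}\bigl(1+m(w,w-1)\bigr)\Bigr].$$

*Proof.* Fix $\mathcal C=(x,D,Z,Q,b)$ with $D\ne\emptyset$, and fix a transcript $T_b$ for which it is admissible and local, with set $B$. Write $\beta=\beta(r,w)$, so that $\beta\le3s$.

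*Terms outside $B$.* The configuration $(x,D\setminus B,Z\setminus B,Q,b)$ is $(r,w-1)$-admissible. Indeed, its heights are at most $w-1$, its paths are paths of $\mathcal C$, and each exposure grows by at most three. By (2), the terms with $y\in D\setminus B$ together contribute at most
$$\sqrt{|Z|}\;\mathbb E_{Z,b}M(r,w-1)\tag{7}$$
to $|\Sigma(\mathcal C)|$.

*A term in $B$.* Fix $y\in D\cap B$. At each of the two endpoints of its lifespan, consider the members of $Z\setminus B$ that are present. Select the $\beta$ that arrived first and the $\beta$ that leave last, breaking ties arbitrarily. If fewer than $\beta$ are present, select them all. Let $W$ be the set of selected items, so $|W|\le\min\{4\beta,2s\}$. Put
$$Z^*=Z\setminus(B\cup W),\qquad Q^*=Q\cup\{\text{neighbors of }y\text{ outside }Z^*\}.$$

Suppose $z\in Z^*$ is present at an endpoint of the lifespan of $y$. At every time in the lifespan of $z$, at least $\beta$ members of $W$ are present. Therefore
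$$\text{the height of }z\text{ with respect to }Z^*\text{ is at most }w-1-\beta.\tag{8}$$

The item $y$ alone is a $w$-path of $\mathcal C$, so its exposure is at most $3(\gamma(r,w)-w)\le3(\beta-1)$. Hence
$$|Q^*\setminus Q|\le3(\beta-1)+3+4\beta=7\beta.\tag{9}$$

Partition the neighbors of $y$ in $Z^*$ into at most $s$ sets $D^*$. One set holds all the neighbors that arrive after $y$, and each earlier neighbor forms a singleton. We claim that each configuration
$$\mathcal C^*=(y,\;D^*,\;Z^*,\;Q^*\cup\{y\},\;b)$$
is $(w,w-1)$-admissible.

We have removed at most $4s+2\le5s$ items from $Z$ and added at most $8\beta\le24s$ items to $Q$. This gives (A1), and (A2) follows from locality. For (A3), take a $j$-path of $\mathcal C^*$ with at most $w-1$ items.

- Suppose $j\ge w-\beta$. By (8), no item of the path is present at an endpoint of the lifespan of $y$. The first item meets $y$, so by induction along the path, all their lifespans lie inside that of $y$. Each of their neighbors is then $y$ or a neighbor of $y$, and their exposures are zero.

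- Suppose $j<w-\beta$. Then $j$ lies outside the smallest block containing $r$ and $w$, so $\gamma(w,j)=\gamma(r,j)$. Placing $y$ in front of the path gives a $j$-path of $\mathcal C$ with at most $w$ items. Since $W\subseteq Q^*$, only members of $B$ can add to an exposure. Each exposure is thus at most
$$3(\gamma(r,j)-w)+3=3\bigl(\gamma(w,j)-(w-1)\bigr).$$

This proves the claim.

Now apply (2) with $Z'=Z^*\cup\{y\}$, and apply Proposition 1 to $Z'$ and $Q^*$. By (9) we have $A_{Q^*}\le\rho^{7\beta}A_Q$, and also $A_{Q^*\cup\{y\}}\le\rho A_{Q^*}$. We obtain
$$\frac{f_y^{Z,b}(U_x)}{A_Q(U_x)}\le\rho^{7\beta}\Bigl(1+2s\rho\sqrt{|Z|}\;\mathbb E_{Z,b}M(w,w-1)\Bigr).\tag{10}$$

There are at most $2s+2$ items $y\in D\cap B$. Add their bounds (10) to (7), divide by $\sqrt{|Z|}\ge1$, and take $L^p$ norms. Conditional expectation is a contraction in $L^p$, so (4) gives the result. □

#### Completing the proof

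Put $H=e^2p\,(2s+2)^{7/2}$. Propositions 2 and 3 give
$$1+m(r,w)\le H\Bigl[\bigl(1+m(r,w-1)\bigr)+\rho^{8\beta(r,w)}\bigl(1+m(w,w-1)\bigr)\Bigr].$$

Let $\Lambda(r)=\sum_{i=1}^r\beta(i,i-1)$. The two halves of the smallest block containing $w<r$ meet between $i-1$ and $i$ for some $w<i\le r$. Hence $\beta(r,w)\le\Lambda(r)-\Lambda(w)$. Starting from $m(r,0)=0$, induction on $w$ gives
$$1+m(r,w)\le(2H)^w\rho^{8\Lambda(r)}.$$
Since $\beta(i,i-1)$ is twice the largest power of two dividing $i$, we have $\Lambda(r)\le2r(1+\log_2r)$. Therefore $m(s+1,s)\le(s\log N)^{C's}=K$ for a suitable $C'(q)$.

The configuration $(0,[N],[N],\emptyset,N)$ is always $(s+1,s)$-admissible. Its value is $\sum_y\sigma_{0y}f_y(v)$, and the fair signs $\sigma_{0y}$ are independent of the densities. Thus
$$\mathbb E\sum_yf_y(v)^2=\Bigl\|\sum_y\sigma_{0y}f_y(v)\Bigr\|_2^2\le m(s+1,s)^2N\le K^2N.$$
This proves Theorem 3.3. □

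### 6.2 Proof of Theorem 4.1

Write $L=\log N$ and note that $N/(2\ell)\le h\le N/\ell$. Every test ends by time $\lfloor N/2\rfloor+h\le N$. Accepted candidates have indices at most $N/2$ and are more than $h$ apart, so there are at most $\ell$ of them.

Here we generate the ranking from independent uniform scores on $[0,1]$. Given its score $u$, a candidate loses its comparisons independently with probability $q+\lambda u$. Call its test *typical* if, at each step $t$, the loss count is within $2\sqrt{tL}$ of its mean. By Hoeffding's inequality [10], a test is typical with probability at least $1-2N^{-7}$.

In a typical test, a candidate with $u\le a:=\sqrt{L/h}$ is accepted. A typical test also ends as soon as $t>25L/(\lambda u)^2$. The expected number of items consumed by one test is therefore at most
$$3+\int_0^1\min\Bigl\{h,\frac{25L}{\lambda^2u^2}\Bigr\}du\le\frac{13\sqrt{hL}}{\lambda}.$$
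Successive tests use fresh items, and together they consume at least $\lfloor N/2\rfloor$ items. By Wald's identity, the number $\nu$ of candidates satisfies
$$\mathbb E\nu\ge\frac{\lambda\lfloor N/2\rfloor}{13\sqrt{hL}}.$$

Whether item $y$ becomes a candidate depends only on the relative order of the earlier items and on their comparison errors. It is therefore independent of $\pi_y$. The expected number of candidates in $\mathrm{Top}_k$ is thus
$$\frac kN\,\mathbb E\nu=\Omega\Bigl(k\sqrt{\ell/(NL)}\Bigr).$$

We have $k\le Na/2$ and $Na\ge\sqrt N$. If $a\ge1$, every score is at most $a$. Otherwise, Chernoff's bound shows that all top-$k$ items have score at most $a$, except with probability $e^{-\sqrt N/8}$. The expected number of rejected top-$k$ candidates is at most $k(2N^{-6}+e^{-\sqrt N/8})$, which is of smaller order. □

### 6.3 Proof of Theorem 4.2

The buffer bound holds by construction. Each queried pair is present when its later member arrives, so at most $14kN$ pairs are queried.

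Let $\xi_{xy}=c_{xy}-\lambda\operatorname{sgn}(\pi_y-\pi_x)$ and $\eta=\lambda/24$. Let $V_j^*$ consist of the items of ranks $k+1,\dots,2k$ among the first $n_j$ arrivals. This set depends only on $\pi$. For large $C$, the following events hold together with probability at least $1-1/N$.

1. For each $j\ge1$, at most $k$ of the best $2k$ items of $[n_j]$ lie in $[n_{j-1}]$. If $n_j\ge12k$, at least $2k$ of the best $12k$ do.
2. For each $j$ and each $x\notin V_j^*$, we have $\bigl|\sum_{y\in V_j^*}\xi_{xy}\bigr|\le\lambda k/4$.
3. For all $X\subseteq S\subseteq[N]$ with $|S|\le14k$, we have $\bigl|\sum_{x\in X,\,y\in S\setminus X}\xi_{xy}\bigr|\le\lambda\eta^2k^2$.

To see this, note that $n_{j-1}/n_j\in[1/4,1/3]$. Hoeffding's inequalities for independent variables and for sampling without replacement [10] show that each of the $O(N\log N)$ conditions in events 1 and 2 fails with probability $e^{-\Omega(k)}$. Event 3 has at most $(2N+1)^{14k}$ conditions, and each fails with probability at most $2\exp(-\lambda^2\eta^4k^2/98)$.

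Assume these events. We show by induction that at checkpoint $j$, the set $S$ has at most $14k$ items and contains the best $2k$ items of $[n_j]$. This is clear for $j=0$.

Let $r_x$ be the true rank of $x$ within $S$. Then $\hat r_x-r_x=-\frac1{2\lambda}\sum_{y\in S}\xi_{xy}$. Apply event 3 to the set $X$ on which this difference exceeds $\eta k$. Pairs inside $X$ cancel by antisymmetry, so $|X|\le\eta k/2$. The same holds for differences below $-\eta k$. It follows that
$$|V\,\triangle\,V_j^*|\le\eta k+2(2\eta k+1)\le\lambda k/4.$$
In particular $|V|\le2k$. By event 2, every item ranked above all of $V_j^*$ passes, and every item ranked below all of $V_j^*$ fails.

Suppose $j<J$. By event 1, the best $2k$ items of $[n_{j+1}]$ are ranked above all of $V_j^*$. Those that have already arrived belong to $S$, and all of them are kept. Also by event 1, all but at most $12k$ items of $[n_{j+1}]$ are ranked below all of $V_j^*$. So at most $12k+|V|\le14k$ items are kept, which completes the induction.

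At the last checkpoint, $V_J^*=\mathrm{Top}_{2k}\setminus\mathrm{Top}_k$. Every top-$k$ item is stored and passes, and every item outside $\mathrm{Top}_{2k}$ fails. □
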